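\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\def\K{\mathcal{K}}
\def\T{\mathcal{T}}
\def\E{\mathbb{E}}
\def\x{\mathbf{x}}
\def\y{\mathbf{y}}
\def\z{\mathbf{z}}
\def\g{\mathbf{g}}
\def\w{\mathbf{w}}
\def\cc{\mathbf{c}}
\def\uu{\mathbf{u}}
\def\vv{\mathbf{v}}
\def\xin{\mathbf{x}_{\mathrm{in}}}
\DeclareMathOperator*{\argmin}{argmin}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{assum}{Assumption}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\title{Projection-free Distributed Online Learning:\\ A Short Proof without a Virtual Learner}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Distributed block online conditional gradient (D-BOCG), due to Wan, Wang, Tu, and Zhang, is a projection-free algorithm for online learning over a network. Over $T$ rounds, it has $O(T^{3/4})$ regret with $O(\sqrt{T})$ communication rounds for convex losses, and $O(T^{2/3}(\log T)^{1/3})$ regret with $O(T^{1/3}(\log T)^{2/3})$ communication rounds for strongly convex losses. The known proofs introduce a virtual centralized learner, bound its regret through a stability argument, and show that the real learners track it. We give a shorter, self-contained proof that needs no virtual learner, no follow-the-leader lemma, and no stability estimate. The main observation is that gossip can only decrease the total optimality gap of the comparator in the local surrogate losses, and that the decrease pays for the movement of the local minimizers. We obtain the original theorem for the same algorithm and all parameter values, with two of its constants reduced. The same argument gives the expected regret bounds under bandit feedback.
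\end{abstract}

\section{Introduction}
For many decision sets, such as a trace norm ball, minimizing a linear function is far cheaper than projecting. Conditional gradient (CG) \citep{FW56,Jaggi13} exploits this in offline optimization. \citet{HK12} brought the idea to online convex optimization (OCO), and \citet{Zhang17} brought it to distributed OCO, where $n$ learners on a graph each see only a part of the loss. Their algorithm has $O(T^{3/4})$ regret, but it communicates in all $T$ rounds.

\citet{Wan22} showed that most of this communication is unnecessary. Their D-BOCG algorithm groups the rounds into blocks and communicates once per block. Their main theorem (Theorem 1 of that paper, with its explicit form in Theorem 2) is a single regret bound that covers every block size, every number of CG steps, and both convex and strongly convex losses. The two rates in the abstract follow by choosing the parameters.

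The proof is indirect. It averages the states of all learners to create a virtual learner that runs follow-the-regularized-leader (FTRL) with a delay of one block. It then applies an FTRL regret lemma, bounds the gradients of the averaged surrogate losses, proves that consecutive virtual decisions are close, corrects for the delay, and transfers the result to the real learners. Later analyses of this family of algorithms also go through a virtual learner \citep{Wan25,Zhou26}. One may therefore ask whether the theorem can be read directly from the recursion that the learners run.

This paper shows that it can. The proof rests on three observations.
\begin{itemize}
\item Give each learner the potential $F(\x^\ast)-\min F$, where $F$ is its own surrogate loss and $\x^\ast$ is the comparator. This potential is convex in $F$, so gossip does not increase its sum over the network. Since the surrogates are strongly convex, we also gain a squared distance on every edge.
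\item A learner is charged for the distance between its minimizers two blocks apart. By the triangle inequality, this is at most one step to a neighbor's minimizer plus one step back. These are exactly the distances whose squares were gained, so completing a square handles learning, delay, and gossip together.
\item The first two observations bound the regret when each local loss is evaluated at its owner's decision, and they do not use connectivity. The spectral gap is needed only once, to compare the decisions of two learners.
\end{itemize}
The full proof is in Section~\ref{sec:analysis} and relies on no lemma from earlier work.

\section{Related Work}
We first discuss existing proofs for D-BOCG and its relatives, and then the origins of the ideas that we use.

\subsection{Analyses through a Virtual Learner}
\citet{Duchi12} analyzed distributed dual averaging by comparing each node with a centralized sequence built from the average dual variable. \citet{Hosseini13} carried this method to distributed OCO, and \citet{Zhang17} and \citet{Wan20,Wan22} carried it to projection-free algorithms. The blocks and repeated CG steps in D-BOCG come from \citet{GK20}.

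The closest later work is \citet{Wan25}. It improves the dependence on the network through accelerated gossip, and also sharpens the dependence on $n$ for earlier algorithms through a finer consensus estimate. It splits the regret into the regret of a virtual update and a consensus error. \citet{Zhou26} reuse this analysis for compressed communication. Our aim is a simpler proof of the theorem of \citet{Wan22}, and we do not reprove these later improvements.

\subsection{Analyses through a Potential}
For a single learner, $F(\x^\ast)-\min F$ is a standard potential, and is a form of the Fenchel coupling of \citet{MS16}. Paying for the movement of the minimizer with a negative quadratic term is also standard \citep{Orabona19}. \citet{Weibel26} give a potential-based proof for online Frank--Wolfe with a single learner.

For algorithms that gossip their \emph{decisions}, it is well known that averaging does not increase the sum of squared distances to a comparator \citep{NOP10}. \citet{SJ18} use the analogous fact for Bregman divergences that are convex in their second argument. Bounding the regret at the learners' own decisions and then adding a disagreement term is likewise familiar in that literature \citep{MC14}. Our proof adapts this plan to an algorithm that gossips its \emph{surrogate losses}. What we have not seen before is Lemma~\ref{lem:local}, which sums the local potentials and matches the delay with a round trip along an edge. Lemma~\ref{lem:agree} and the convergence rate of CG are standard, and we include their proofs.

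\section{Preliminaries}
Here we fix the setting, the assumptions, and the CG subroutine. The norm $\|\cdot\|$ is Euclidean.

\subsection{Definitions}
There are $n$ learners on an undirected graph. In round $t\in[T]$, learner $i$ picks a point of $\K\subset\mathbb{R}^d$ and then receives a local loss $f_{t,i}$. The global loss is $f_t=\sum_{j=1}^nf_{t,j}$. The regret $R_{T,i}$ is the total global loss of the points picked by learner $i$, minus $\min_{\x\in\K}\sum_{t=1}^Tf_t(\x)$.

\subsection{Assumptions}
\begin{assum}\label{a:set}
The set $\K$ is convex and compact, and $\|\x\|\le R$ for all $\x\in\K$.
\end{assum}
\begin{assum}\label{a:loss}
Each $f_{t,i}$ is $G$-Lipschitz on $\K$, with gradients of norm at most $G$. For a given $\alpha\ge0$ and all $\x,\y\in\K$,
\[f_{t,i}(\y)\ge f_{t,i}(\x)+\nabla f_{t,i}(\x)^\top(\y-\x)+\frac{\alpha}{2}\|\y-\x\|^2.\]
\end{assum}
\begin{assum}\label{a:net}
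The gossip matrix $P\in\mathbb{R}^{n\times n}$ is nonnegative, symmetric, and supported on the graph, and its rows sum to $1$. Its spectral gap $\rho=1-\sigma_2(P)$ is positive, where $\sigma_2(P)$ is the second largest singular value (taken to be $0$ if $n=1$).
\end{assum}
These are the conditions used by \citet{Wan22}. They also require $\K$ to contain a ball around the origin, which we need only in Section~\ref{sec:bandit}. The case $\alpha=0$ is that of convex losses.

\subsection{Algorithmic Ingredients}
Given an integer $L\ge1$, the procedure $\mathrm{CG}(\K,L,F,\cc_0)$ returns the point $\cc_L$ defined as follows. For $\tau=0,\dots,L-1$, it finds $\vv_\tau\in\argmin_{\vv\in\K}\nabla F(\cc_\tau)^\top\vv$, and lets $\cc_{\tau+1}$ minimize $F$ on the segment from $\cc_\tau$ to $\vv_\tau$.

\section{Distributed Block Online Conditional Gradient (D-BOCG)}
We recall the algorithm of \citet{Wan22} without change, state its guarantees, and then prove them.

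\subsection{The Algorithm}
The parameters are $\alpha\geq0$, $h>0$, a point $\xin\in\K$, a number of CG steps $L$, and a block size $K$. As in the original paper, $K$ and $B=T/K$ are treated as integers. Block $m\in[B]$ is $\T_m=\{(m-1)K+1,\dots,mK\}$. Learner $j$ starts from $\x_j(1)=\xin$ and $\z_j(1)=\mathbf{0}$, and its surrogate losses are
\begin{equation}\label{eq:F}
F_{m,j}(\x)=\z_j(m)^\top\x+\frac{(m-1)\alpha K}{2}\|\x\|^2+h\|\x-\xin\|^2,\qquad m\in[B+1].
\end{equation}
It plays $\x_j(m)$ throughout block $m$, collects $\widehat{\g}_j(m)=\sum_{t\in\T_m}\nabla f_{t,j}(\x_j(m))$, and sets
\begin{align}
\x_j(m+1)&=\mathrm{CG}(\K,L,F_{m,j},\x_j(m)),\label{eq:x}\\
\z_j(m+1)&=\sum_{k=1}^nP_{jk}\z_k(m)+\widehat{\g}_j(m)-\alpha K\x_j(m).\label{eq:z}
\end{align}
Each learner thus uses $B$ communication rounds and $BL$ linear optimization steps. The decision $\x_j(m+1)$ does not depend on the gradients of block $m$; this is the delay mentioned above. The Hessian of $F_{m,j}$ is $\lambda_mI$, where
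\[\lambda_m=(m-1)\alpha K+2h.\]

\subsection{Theoretical Guarantees}
For $2\le m\le B$, let $\epsilon_m=\max_{j\in[n]}\big(F_{m-1,j}(\x_j(m))-\min_{\x\in\K}F_{m-1,j}(\x)\big)$ be the error left by CG.

\begin{thm}\label{thm:main}
Let Assumptions \ref{a:set}--\ref{a:net} hold. Every learner $i$ of D-BOCG satisfies
\begin{equation}\label{eq:main}
\begin{split}
R_{T,i}\le{}&3nGK\sum_{m=2}^B\sqrt{\frac{2\epsilon_m}{\lambda_{m-1}}}
+\sum_{m=2}^B\frac{\sqrt2\,n^{3/2}GK^2(G+\alpha R)}{\rho\lambda_{m-1}}\\
&+\sum_{m=1}^B\frac{nK^2(2G+\alpha R)^2}{2\lambda_{m+1}}+4nhR^2.
\end{split}
\end{equation}
\end{thm}

\begin{thm}\label{thm:cg}
Under the same assumptions, \eqref{eq:main} holds with its first term replaced by $12nGRT/\sqrt{L+2}$.
\end{thm}

\begin{remark}
Theorems 1 and 2 of \citet{Wan22} are these two statements with $3$ in place of $\sqrt2$ in the second term, and $4(G+2\alpha R)^2$ in place of $(2G+\alpha R)^2/2$ in the third. They therefore follow term by term, for all values of the parameters.
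\end{remark}

The parameter choices of \citet{Wan22} now give their two corollaries, again with smaller constants. In both cases, each learner performs $T$ linear optimization steps in total.

\begin{cor}\label{cor:c}
Let $\alpha=0$, $K=L=\sqrt T$, and $h=n^{1/4}GT^{3/4}/(\sqrt\rho R)$. Then D-BOCG communicates $\sqrt T$ times, and
\[R_{T,i}\le\big(12n+n^{3/4}\rho^{1/2}+5n^{5/4}\rho^{-1/2}\big)GRT^{3/4}.\]
\end{cor}

\begin{cor}\label{cor:sc}
Let $\alpha>0$, $K=L=(T/\ln T)^{2/3}$, and $h=\alpha K$. Then D-BOCG communicates $T^{1/3}(\ln T)^{2/3}$ times, and
\begin{align*}
R_{T,i}\le{}&\left(\frac{\sqrt2\,n^{3/2}G(G+\alpha R)}{\alpha\rho}+\frac{n(2G+\alpha R)^2}{2\alpha}\right)K(1+\ln T)\\
&+12nGRT^{2/3}(\ln T)^{1/3}+4n\alpha R^2K
=O\big(n^{3/2}\rho^{-1}T^{2/3}(\log T)^{1/3}\big).
\end{align*}
\end{cor}

\subsection{Analysis}\label{sec:analysis}
We derive Theorem~\ref{thm:main} from two lemmas, prove the lemmas, and finish with Theorem~\ref{thm:cg}. The substitutions behind the corollaries are in Appendix~\ref{app}.

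\subsubsection{Proof of Theorem \ref{thm:main}}
Let $\w_j(m)$ be the minimizer of $F_{m,j}$ over $\K$. Then $\w_j(1)=\xin$, and we also put $\w_j(0)=\xin$. When $F_{m,j}$ is expanded around $\w_j(m)$, the linear term is nonnegative on $\K$ by optimality. Hence
\begin{equation}\label{eq:growth}
F_{m,j}(\x)-F_{m,j}(\w_j(m))\ge\frac{\lambda_m}{2}\|\x-\w_j(m)\|^2\qquad\text{for all }\x\in\K.
\end{equation}
In particular, with $e_1=0$ and $e_m=\sqrt{2\epsilon_m/\lambda_{m-1}}$ for $m\ge2$,
\begin{equation}\label{eq:e}
\|\x_j(m)-\w_j(m-1)\|\le e_m.
\end{equation}
For a comparator $\x^\ast\in\K$, write
\[\Delta_j(m)=\sum_{t\in\T_m}\big(f_{t,j}(\x_j(m))-f_{t,j}(\x^\ast)\big)\]
for the regret of learner $j$ on its own losses in block $m$. The first lemma bounds the total of these local regrets. The second says that the learners nearly agree.

\begin{lem}\label{lem:local}
For every $\x^\ast\in\K$,
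\[\sum_{m=1}^B\sum_{j=1}^n\Delta_j(m)\le4nhR^2+nGK\sum_{m=1}^Be_m+\sum_{m=1}^B\frac{nK^2(2G+\alpha R)^2}{2\lambda_{m+1}}.\]
\end{lem}

\begin{lem}\label{lem:agree}
For all $i,j\in[n]$ and $m\in[B]$,
\[\|\w_i(m)-\w_j(m)\|\le\frac{\sqrt{2n}\,K(G+\alpha R)}{\rho\lambda_m}.\]
\end{lem}

Let $\x^\ast$ minimize $\sum_tf_t$ over $\K$. The losses are $G$-Lipschitz and all learners agree in the first block, so
\[R_{T,i}\le\sum_{m=1}^B\sum_{j=1}^n\Delta_j(m)+GK\sum_{m=2}^B\sum_{j=1}^n\|\x_i(m)-\x_j(m)\|.\]
By \eqref{eq:e}, $\|\x_i(m)-\x_j(m)\|\le2e_m+\|\w_i(m-1)-\w_j(m-1)\|$. The two lemmas now give \eqref{eq:main}.\qed

\subsubsection{Proof of Lemma \ref{lem:local}}
Let $\ell_{m,j}(\x)=\widehat{\g}_j(m)^\top(\x-\x_j(m))+\frac{\alpha K}{2}\|\x-\x_j(m)\|^2$. Assumption~\ref{a:loss} gives
\begin{equation}\label{eq:ell}
\ell_{m,j}(\x^\ast)\le-\Delta_j(m),\qquad \ell_{m,j}(\x)\ge-GK\|\x-\x_j(m)\|\quad\text{for all }\x.
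\end{equation}
Since the rows of $P$ sum to $1$, equations \eqref{eq:F} and \eqref{eq:z} say that
\begin{equation}\label{eq:rec}
F_{m+1,j}=\sum_{k=1}^nP_{jk}F_{m,k}+\ell_{m,j}+\text{constant}.
\end{equation}
Define the potentials and the step lengths
\[\Phi_j(m)=F_{m,j}(\x^\ast)-F_{m,j}(\w_j(m)),\qquad s_{jk}(m)=\|\w_j(m+1)-\w_k(m)\|.\]
Subtract the value of \eqref{eq:rec} at $\w_j(m+1)$ from its value at $\x^\ast$. By \eqref{eq:growth} and \eqref{eq:ell},
\[\Phi_j(m+1)\le\sum_{k=1}^nP_{jk}\Big(\Phi_k(m)-\frac{\lambda_m}{2}s_{jk}(m)^2\Big)-\Delta_j(m)+GK\|\w_j(m+1)-\x_j(m)\|.\]
For every $k$, the path $\w_j(m+1)\to\w_k(m)\to\w_j(m-1)\to\x_j(m)$ shows that the last norm is at most $s_{jk}(m)+s_{kj}(m-1)+e_m$. We average this bound with the weights $P_{jk}$ and sum over $j$. As $P$ is symmetric, we may exchange $j$ and $k$ in the terms $\Phi_k(m)$ and $s_{kj}(m-1)$, and we obtain
\begin{align*}
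\sum_{j}\Delta_j(m)\le{}&\sum_j\big(\Phi_j(m)-\Phi_j(m+1)\big)+nGKe_m\\
&+\sum_{j,k}P_{jk}\Big(GKs_{jk}(m)+GKs_{jk}(m-1)-\frac{\lambda_m}{2}s_{jk}(m)^2\Big).
\end{align*}
Now sum over $m$. Since $\Phi_j(1)=h\|\x^\ast-\xin\|^2\le4hR^2$, $\Phi_j(B+1)\ge0$, and $s_{jk}(0)=0$,
\[\sum_{m=1}^B\sum_{j}\Delta_j(m)\le4nhR^2+nGK\sum_{m=1}^Be_m+\sum_{m=1}^B\sum_{j,k}P_{jk}\Big(2GKs_{jk}(m)-\frac{\lambda_m}{2}s_{jk}(m)^2\Big).\]
Each step length $s$ lies in $[0,2R]$, and $\lambda_m=\lambda_{m+1}-\alpha K$. Therefore
\[2GKs-\frac{\lambda_m}{2}s^2\le K(2G+\alpha R)s-\frac{\lambda_{m+1}}{2}s^2\le\frac{K^2(2G+\alpha R)^2}{2\lambda_{m+1}}.\]
The lemma follows because $\sum_{j,k}P_{jk}=n$.\qed

\subsubsection{Proof of Lemma \ref{lem:agree}}
Let $Z(m)$ and $D(m)$ be the $n\times d$ matrices whose $j$-th rows are $\z_j(m)$ and $\widehat{\g}_j(m)-\alpha K\x_j(m)$. The orthogonal projection $\Pi=I-\mathbf{1}\mathbf{1}^\top/n$ commutes with $P$, so \eqref{eq:z} gives $\Pi Z(m+1)=P\,\Pi Z(m)+\Pi D(m)$. On vectors orthogonal to $\mathbf{1}$, the matrix $P$ has norm $1-\rho$. Hence, in the Frobenius norm,
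\begin{equation}\label{eq:contract}
\|\Pi Z(m+1)\|_F\le(1-\rho)\|\Pi Z(m)\|_F+\sqrt n\,K(G+\alpha R).
\end{equation}
Induction from $Z(1)=0$ yields $\|\Pi Z(m)\|_F\le\sqrt n\,K(G+\alpha R)/\rho$.

Next, add \eqref{eq:growth} for $F_{m,i}$ at $\w_j(m)$ to \eqref{eq:growth} for $F_{m,j}$ at $\w_i(m)$. The quadratic parts of the two surrogates cancel, leaving
\[\lambda_m\|\w_i(m)-\w_j(m)\|^2\le\big(\z_i(m)-\z_j(m)\big)^\top\big(\w_j(m)-\w_i(m)\big).\]
Thus $\lambda_m\|\w_i(m)-\w_j(m)\|\le\|\z_i(m)-\z_j(m)\|\le\sqrt2\,\|\Pi Z(m)\|_F$, where the last step holds because $\z_i(m)-\z_j(m)$ is the difference of two rows of $\Pi Z(m)$.\qed

\subsubsection{Proof of Theorem \ref{thm:cg}}
We repeat the usual argument for CG \citep{Jaggi13}. Let $F$ have Hessian $\lambda I$, and put $a_\tau=F(\cc_\tau)-\min_{\K}F$. Convexity and the choice of $\vv_\tau$ give $\nabla F(\cc_\tau)^\top(\vv_\tau-\cc_\tau)\le-a_\tau$. The line search then guarantees
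\[a_{\tau+1}\le(1-\gamma)a_\tau+2\lambda R^2\gamma^2\qquad\text{for all }\gamma\in[0,1].\]
Take $\gamma=2/(\tau+2)$. Then $a_1\le2\lambda R^2$, and $a_\tau\le8\lambda R^2/(\tau+2)$ for all $\tau\ge1$ by induction, since $(\tau+1)/(\tau+2)^2\le1/(\tau+3)$. Applied to \eqref{eq:x}, this gives $e_m\le4R/\sqrt{L+2}$. As $KB=T$, the first term of \eqref{eq:main} is at most $12nGRT/\sqrt{L+2}$.\qed

\section{An Extension to the Bandit Setting}\label{sec:bandit}
\citet{Wan22} analyze their bandit algorithm, D-BBCG, by a separate argument. Its expected regret can also be bounded by the proof above.

\subsection{The Algorithm}
Suppose in addition that $\K$ contains the ball of radius $r$ around the origin, that $|f_{t,j}|\le M$ on $\K$, and that the losses are fixed in advance. For $0<\delta\le r$, D-BBCG runs \eqref{eq:x} and \eqref{eq:z} over $\K_\delta=(1-\delta/r)\K$, starting from $\xin\in\K_\delta$. In round $t\in\T_m$, learner $j$ draws an independent uniform unit vector $\uu_j(t)$ and plays $\y_j(t)=\x_j(m)+\delta\uu_j(t)\in\K$. It uses
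\[\g_j(t)=\frac d\delta f_{t,j}(\y_j(t))\uu_j(t),\qquad\widehat{\g}_j(m)=\sum_{t\in\T_m}\g_j(t).\]

\subsection{Theoretical Guarantees}
\begin{thm}\label{thm:bandit}
Let $\widetilde G=\sqrt{G^2+d^2M^2/(\delta^2K)}$. For every learner $i$ of D-BBCG, $\E[R_{T,i}]$ is at most the bound of Theorem~\ref{thm:cg} with $\widetilde G$ in place of $G$, plus $(3+R/r)\delta nGT$.
\end{thm}
\begin{remark}
\citet{Wan22} take $\delta=c/\sqrt K$ for a constant $c$, and choose $K$, $L$, and $h$ as in Corollaries \ref{cor:c} and \ref{cor:sc}, with $dM$ in place of $G$ in $h$. Then $\widetilde G$ is a constant and the additional term is $O(nT/\sqrt K)$. This recovers their Theorems 5 and 6, namely expected regret $O(n^{5/4}\rho^{-1/2}T^{3/4})$ and $O(n^{3/2}\rho^{-1}T^{2/3}(\log T)^{1/3})$.
\end{remark}

\subsection{Analysis}
For $\x\in\K_\delta$, let $\widehat f_{t,j}(\x)$ be the average of $f_{t,j}$ over the ball of radius $\delta$ around $\x$. As an average of translates, $\widehat f_{t,j}$ satisfies Assumption~\ref{a:loss} on $\K_\delta$ and is within $\delta G$ of $f_{t,j}$. Lemma 1 of \citet{FKM05} states that $\nabla\widehat f_{t,j}(\x)=\E[\frac d\delta f_{t,j}(\x+\delta\uu)\uu]$ for a uniform unit vector $\uu$. Given the earlier blocks, the vectors $\g_j(t)$ with $t\in\T_m$ are therefore independent, have norm at most $dM/\delta$, and have means of norm at most $G$. As in \citet{GK20}, it follows that
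\begin{equation}\label{eq:second}
\E\|\widehat{\g}_j(m)\|^2\le K^2G^2+K(dM/\delta)^2=K^2\widetilde G^2.
\end{equation}

Apply Section~\ref{sec:analysis} to the losses $\widehat f_{t,j}$ and the deterministic comparator $\widetilde\x^\ast=(1-\delta/r)\x^\ast$, with $e_m=4R/\sqrt{L+2}$ for $m\ge2$. Replace each function value by its expectation, and each norm $\|X\|$ by $(\E\|X\|^2)^{1/2}$, which also obeys the triangle inequality. Relations \eqref{eq:growth}, \eqref{eq:e}, and \eqref{eq:rec}, and the last paragraph of the proof of Lemma~\ref{lem:agree}, hold for every outcome and so remain valid. Properties of $\widehat{\g}_j(m)$ were used in just three places.
\begin{itemize}
\item The first inequality of \eqref{eq:ell} holds in expectation, because $\g_j(t)$ is conditionally unbiased for $\nabla\widehat f_{t,j}(\x_j(m))$.
\item The second holds with $\widetilde G$, even for a random $\x$, by \eqref{eq:second} and the Cauchy--Schwarz inequality.
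\item Inequality \eqref{eq:contract} holds with $\widetilde G$ by \eqref{eq:second}.
\end{itemize}
So the bound of Theorem~\ref{thm:cg}, with $\widetilde G$, applies to $\E\sum_{m,j}\sum_{t\in\T_m}\big(\widehat f_{t,j}(\x_i(m))-\widehat f_{t,j}(\widetilde\x^\ast)\big)$. Finally, $f_{t,j}(\y_i(t))\le\widehat f_{t,j}(\x_i(m))+2\delta G$ and $f_{t,j}(\x^\ast)\ge\widehat f_{t,j}(\widetilde\x^\ast)-(1+R/r)\delta G$. Summing these over $t$ and $j$ proves Theorem~\ref{thm:bandit}.\qed

\section{Conclusion and Future Work}
We have proved the regret theorem for D-BOCG with one telescoping sum and one contraction estimate, using no auxiliary points other than the minimizers of the learners' own surrogate losses. The proof also shows that the total local regret has a bound free of the spectral gap. We have not revisited the lower bounds or the high-probability bound of \citet{Wan22}. Lemma~\ref{lem:local} needs nonnegative gossip weights, and we leave open whether a similar argument applies to the accelerated gossip of \citet{Wan25}, whose recursion has a negative coefficient.

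\appendix
\section{Proof of Corollaries \ref{cor:c} and \ref{cor:sc}}\label{app}
In Corollary~\ref{cor:c}, $\lambda_m=2h$ and $BK^2=T^{3/2}$. After division by $GRT^{3/4}$, the four terms of Theorem~\ref{thm:cg} are at most $12n$, $n^{5/4}/\sqrt{2\rho}$, $n^{3/4}\sqrt\rho$, and $4n^{5/4}/\sqrt\rho$. It remains to note that $4+1/\sqrt2\le5$.

In Corollary~\ref{cor:sc}, $\lambda_{m+1}\ge\lambda_{m-1}=m\alpha K$. Hence both $\sum_{m=2}^BK^2/\lambda_{m-1}$ and $\sum_{m=1}^BK^2/\lambda_{m+1}$ are at most $K(1+\ln T)/\alpha$. Also, $T/\sqrt{L+2}\le T^{2/3}(\ln T)^{1/3}$. Substituting these into Theorem~\ref{thm:cg} gives the claim.

\end{document}
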